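\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[comma,sort,compress,numbers]{natbib}
\usepackage{hyperref}

\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\bbc}{{\mathbb C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Semicircle components]{Sharp conditions for a semicircle component in free multiplicative convolutions and random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

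\begin{abstract}
Chakrabarty and Hazra proved absolute continuity of two families of laws by splitting off a semicircle law under free additive convolution. We study how far this splitting extends. For any probability measure $\mu$ on $[0,\infty)$, the largest variance that can be split off the free multiplicative convolution of $\mu$ with the standard semicircle law is the left end point of the support of $\mu\boxtimes\mu$. This disproves a conjecture of Chakrabarty and proves its qualitative form. For symmetric matrices with stationary Gaussian entries and a continuous spectral density, the limiting spectral distribution has a semicircle component if and only if it has an analytic density near the origin, and this is decided by an explicit condition on the zeros of the spectral density. Finally, above every bounded spectral density there is an integrable one whose largest semicircle component is exactly the one guaranteed by the original argument.
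\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $\boxplus$ and $\boxtimes$ be the free additive and multiplicative convolutions \cite{bv,apa}. Write $\mu_s(t)$ for the centred semicircle law of variance $t\ge0$, and $\mu_s:=\mu_s(1)$. A probability measure $\nu$ on $\bbr$ has a \emph{semicircle component} of variance $t$ if
\[
 \nu=\eta\boxplus\mu_s(t)
\]
for some probability measure $\eta$, which need not be infinitely divisible. It then has components of all smaller variances. Let $\tau(\nu)$ be the supremum of such $t$. By the work of \citet{biane}, $\tau(\nu)>0$ is a strong regularity property: it gives $\nu$ a continuous density, analytic wherever it is positive. Both absolute continuity theorems of \citet{ch} are proved by exhibiting a semicircle component. This note finds the limits of that decomposition.

For a probability measure $\mu$ on $[0,\infty)$, let $\ell(\mu)$ be the smallest point of its support. Proposition 2.1 of \cite{ch} gives
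\begin{equation}\label{eq.old1}
 \tau(\mu\boxtimes\mu_s)\ge\ell(\mu)^2
\end{equation}
when $\mu$ has finite mean. \citet{c} removed the assumption on the mean. By analogy with classical Gaussian mixtures, he conjectured that a component of variance $\alpha^2$ forces $\mu([\alpha,\infty))=1$, so that \eqref{eq.old1} would be an equality; see Section 1 and Remark 2 of \cite{c}. Absolute continuity of $\mu\boxtimes\mu_s$ is now known to be equivalent to $\mu(\{0\})=0$, for instance from Theorem 1.9 of \citet{ahk}, but that does not decide the following.

\begin{question}\label{q1}
What is the largest semicircle component of $\mu\boxtimes\mu_s$?
\end{question}

The answer needs no assumption on $\mu$.

\begin{theorem}\label{t1}
Let $\mu$ be a probability measure on $[0,\infty)$, and $\delta:=\ell(\mu)$. Then $\mu\boxtimes\mu_s$ has a semicircle component of variance $t$ if and only if $t\le\ell(\mu\boxtimes\mu)$. Explicitly,
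\begin{equation}\label{eq.t1}
 \tau(\mu\boxtimes\mu_s)=\sup_{s<\delta}\left[s^2+s\left(\int\frac{\mu(dx)}{x-s}\right)^{-1}\right].
\end{equation}
This is positive if and only if $\delta>0$. When $\delta>0$, it equals $\delta^2$ if and only if $\mu(\{\delta\})\ge1/2$.
\end{theorem}

So the hypothesis $\delta>0$ of \cite{ch,c} is necessary for their decomposition, while the conjectured equality fails whenever $\delta>0$ and $\mu(\{\delta\})<1/2$. For example, if $\mu$ has masses $1/4$ and $3/4$ at $1$ and $2$, then $s=3/4$ gives $\tau(\mu\boxtimes\mu_s)\ge33/32$. The ``if'' half of the first assertion can be read off from an identity of \citet{bg}, and $\mu\boxtimes\mu$ also appears in the work of \citet{pas} on free infinite divisibility of $\mu\boxtimes\mu_s$. The main point of the theorem is the converse.

We turn to random matrices. By a \emph{spectral density} we mean an integrable $f\ge0$ on $[-\pi,\pi]^2$ with $f(-x,-y)=f(x,y)$. Let $(G_{i,j}:i,j\in\bbz)$ be the centred stationary Gaussian field whose covariance at lag $(u,v)$ is $\iint e^{\iota(ux+vy)}f(x,y)\,dx\,dy$. \citet{chs} showed that the empirical spectral distribution of the matrix $\big((G_{i,j}+G_{j,i})/\sqrt N\big)_{1\le i,j\le N}$ converges to a deterministic law $\nu_f$. This law depends only on the symmetric kernel
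\[
 S_f(x,y):=2\pi^2\left[f(x,y)+f(y,x)+f(x,-y)+f(-y,x)\right],\quad x,y\in I:=[0,\pi]\,.
\]
We equip $I$ with the uniform probability measure, written $|\cdot|$, and use it for all integrals over $I$. In this notation, Lemma 2.1 of \cite{ch} gives
\begin{equation}\label{eq.old2}
 \tau(\nu_f)\ge\essinf S_f\,.
\end{equation}
Its proof subtracts an independent Wigner matrix, which is impossible when the right hand side is zero.

\begin{question}\label{q2}
Can $\nu_f$ have a semicircle component when $\essinf S_f=0$, and if so, for which $f$?
\end{question}

Call a kernel $S$ \emph{primitive} if there are no measurable $A,B\subset I$, with $0<|A|<1$, such that $S=0$ almost everywhere on $(A\times B)\cup(A^c\times B^c)$. An almost everywhere positive kernel is primitive.

\begin{theorem}\label{t2}
Let $f$ be a bounded spectral density, and consider the following statements.
\begin{enumerate}
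\item[(a)] $\tau(\nu_f)>0$.
\item[(b)] $\nu_f$ has a real analytic density in a neighbourhood of the origin.
\item[(c)] For some $c>0$, $\iint_{A\times B}S_f\ge c|A||B|$ whenever $|A|+|B|=1$.
\end{enumerate}
Then {\rm(c)}$\Rightarrow${\rm(a)}$\Rightarrow${\rm(b)}. If $f$ is continuous or $S_f$ is primitive, then all three are equivalent.

For continuous $f$, {\rm(c)} holds if and only if $S_f$ does not vanish on any rectangle $A\times B$ with $A,B$ non-empty and closed and $|A|+|B|\ge1$. For almost everywhere positive $S_f$, {\rm(c)} holds if and only if $\essinf_x\int S_f(x,y)\,dy>0$.
\end{theorem}

For example, every continuous $f$ which is positive on the diagonal has $\tau(\nu_f)>0$, although it may vanish on nearly all of the square.

Condition (c) is a version for kernels of the full indecomposability of a matrix, familiar from \citet{sk}. The closest earlier work is that of \citet{aek}. Assuming a block form of full indecomposability and a regularity condition on the rows of the kernel, they showed that the density is bounded, and analytic apart from square root and cubic root singularities. For step function kernels, \citet{kr} read off the growth of the density at the origin from the zero pattern; see \citet{kargin} for boundedness in the case of matrix valued semicircular elements. These results concern the density and not the decomposition. Theorem \ref{t2} needs neither a block structure nor regular rows, and ``analytic'' in (b) cannot be replaced by ``bounded'', or even by ``infinitely differentiable'' (Remark \ref{r2}).

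In view of Theorem \ref{t2}, one might expect that the constant lower bound assumed in \cite{ch} can be replaced by any lower bound satisfying (c). The last result shows that, for integrable spectral densities as in \cite{ch}, this is false.

\begin{theorem}\label{t3}
For every bounded spectral density $f$, there are spectral densities $\tilde f\ge f$, arbitrarily close to $f$ in $L^1$, such that
\[
 \tau(\nu_{\tilde f})=\essinf S_f\,.
\]
\end{theorem}

Thus no hypothesis of the form $\tilde f\ge f$, with $f$ bounded, yields a larger component than \eqref{eq.old2} does. Taking an $f$ which satisfies (c) and has $\essinf S_f=0$, we also see that boundedness cannot be dropped from Theorem \ref{t2}. These are limits on the decomposition only; a law with $\tau=0$ may well be absolutely continuous.

Theorems \ref{t2} and \ref{t3} come from the self-consistent equation for the \emph{signed} kernel $S_f-t$. Under (c), the high iterates of this kernel are positive for small $t$, which is enough to make the equation define a probability measure. For Theorem \ref{t3}, two small blocks of large variance push a branch point of the solution into the upper half plane. Section \ref{sec:proof} contains the proofs, and the results quoted in them are stated in Section \ref{sec:appendix}.

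\section{Proofs}\label{sec:proof}

For a probability measure $\nu$, put
\[
 \cG_\nu(z):=\int\frac{\nu(dx)}{x-z}\,,\qquad g_\nu(y):=-\iota\,\cG_\nu(\iota y)\,.
\]
The upper half plane is $\bbc^+$. For a function $w$ on $I$, write $\av w:=\int w$. Kernels are identified with integral operators and functions with multiplication operators. Square brackets denote the action of an operator, so $wS[w]$ is a function and $wSw$ is an operator. Operator norms are on $L^2$ unless stated otherwise.

Let $S=S_f$ be bounded. By Fact \ref{f.qve}, $\cG_{\nu_f}(z)=\av{m(z)}$, where
\begin{equation}\label{eq.qve}
 -1/m=z+S[m]\,,\quad z\in\bbc^+.
\end{equation}
For $\re y>0$, the function $v(y):=-\iota m(\iota y)$ therefore satisfies
\begin{equation}\label{eq.v}
 1/v=y+S[v]\,,\qquad\av v=g_{\nu_f}(y)=:g(y)\,,
\end{equation}
and it is positive for $y>0$. Multiplying $S$ by a constant dilates $\nu_f$, and multiplies $\tau(\nu_f)$ by that constant.

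We begin with Theorem \ref{t2}, and assume $0\le S\le1$ until its proof is complete. A \emph{scaling} of $S$ is a positive $v_0\in L^2$ with $v_0S[v_0]=1$. Note that $v_0\ge1/\av{v_0}$. The operator $P:=v_0Sv_0$ is Hilbert--Schmidt, and $P[1]=1$. Hence, for real $\phi\in L^2$ and $\theta=\pm1$,
\begin{equation}\label{eq.form}
 \av{\phi\,(1-\theta P)[\phi]}=\frac12\iint P(x,x')\big(\phi(x)-\theta\phi(x')\big)^2\,dx\,dx'\,.
\end{equation}
If $\|v(y)\|_2$ stays bounded as $y\downarrow0$, then $v(y_n)$ converges weakly and almost everywhere to a scaling, for some $y_n\downarrow0$. Indeed, weak convergence to $v_0$ gives $1/v(y_n)\to S[v_0]$ pointwise. Fatou's lemma shows that $1/S[v_0]\in L^2$, and the weak and pointwise limits must agree.

\begin{lemma}\label{l1}
Condition {\rm(c)} holds if and only if $S$ is primitive and has a bounded scaling. In that case $1+P$ is invertible, and there is $L$ such that each iterated kernel $S^k$, $k\ge L$, has a positive essential infimum.
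\end{lemma}

\begin{proof}
Assume (c). If $A,B$ violate primitivity, then after passing to complements if necessary, $|A|+|B|\ge1$. Shrinking $B$ contradicts (c). So $S$ is primitive.

Let $\eps:=c/4$. If $|A|+|B|=1-\eps$, then adding a set of measure $\eps$ to the larger of the two sets shows that
\[
 \iint_{A\times B}S\ge(c/2-\eps)\min(|A|,|B|)=\eps\min(|A|,|B|)\,.
\]
Fix $0<y\le1$ and $v=v(y)$. Since $vS[v]\le1$, the integral of $v(x)S(x,x')v(x')$ over $A\times B$ is at most $\min(|A|,|B|)$. Let $w$ be the increasing rearrangement of $\log v$ on $(0,1)$. Taking for $A$ and $B$ sets of measures $1-a$ and $a-\eps$ on which $v$ is largest, we get
\begin{equation}\label{eq.rearr}
 w(a)+w(1+\eps-a)\le C:=\log(1/\eps)\,,\quad\eps<a<1\,.
\end{equation}
In particular, $\int_\eps^1w\le C/2$. On the other hand, the inequality $-r\log r\le1$, applied to $r=v(x)$ and $r=v(x)v(x')$, gives
\[
 -\av{\log v}=-\av{(yv+vS[v])\log v}\le y+\frac12\iint S\le\frac32\,.
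\]
Hence $\int_0^\eps w\ge-(3+C)/2$, and so $w\ge-(3+C)/(2\eps)$ on $(\eps,1)$. Now \eqref{eq.rearr} bounds $w$ from above, uniformly in $y$. Letting $y\downarrow0$ produces a bounded scaling.

Conversely, let $S$ be primitive with a bounded scaling. Suppose that $\phi$ is real and $P[\phi]=\theta\phi$, where $\theta=\pm1$. By \eqref{eq.form}, $\phi(x)=\theta\phi(x')$ almost everywhere on $\{S>0\}$. If $\phi$ were not constant, then $A=\{\phi>a\}$ and $B=\{\theta\phi\le a\}$ would violate primitivity for a suitable $a$. By compactness, $P$ has norm $\rho<1$ on the orthogonal complement of the constants. Thus $1+P$ is invertible, and
\[
 \iint_{A\times B}P\ge(1-\rho)|A||B|\quad\text{whenever }|A|+|B|=1\,.
\]
Also, the kernel of $P^k$ is $1+O(\rho^{k-2})$ in $L^\infty$, because the kernel of $P$ is bounded. Since $S\ge P/\|v_0\|_\infty^2$ pointwise, the remaining claims follow.
\end{proof}

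For $0\le t\le1$ and $\omega\in\bbc^+$, consider the equation
\begin{equation}\label{eq.signed}
 -1/m=\omega+S_t[m]\,,\qquad S_t(x,x'):=S(x,x')-t\,.
\end{equation}
For a solution $m\in L^\infty$, put $u:=-1/m$ and $F:=|m|S_t|m|$. This operator and the next estimate are taken from \cite{aek}, where the kernel is non-negative. Since $\omega m=-1-mS_t[m]$ and $|mS_t[m]|=|F[m/|m|]|$,
\begin{equation}\label{eq.l2}
 \|F\|\le1\quad\text{implies}\quad\|m\|_2\le2/|\omega|\,.
\end{equation}
The following lemma is our substitute for positivity of the kernel.

\begin{lemma}\label{l2}
Assume {\rm(c)}. For every $R>0$ there is $t_R\in(0,1]$ with the following property. If $0\le t\le t_R$, $\omega\in\bbc^+$, and $m\in L^\infty$ solves \eqref{eq.signed} with $\|F\|\le1$ and $\|m\|_2\le R$, then
\[
 \|F\|<1\quad\text{and}\quad\im u\ge\tfrac12\im\omega\,.
\]
\end{lemma}

\begin{proof}
Put $q:=|m|^2$ and $Q:=\av q$. By \eqref{eq.l2}, $\|m\|_2|u|\le\|m\|_2(|\omega|+\|m\|_2)\le2+R^2$. That is, $q\ge\theta Q$ with $\theta:=(2+R^2)^{-2}$.

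The operator $K:=S_tq$ is compact and self-adjoint on $L^2(q\,dx)$, where its norm is $\|F\|$. A product of $k$ values of $S_t$ differs by at most $kt$ from the corresponding product for $S$. So the kernel of $K^k$ with respect to $q\,dx$ is at least
\[
 Q^{k-1}\left(\theta^{k-1}S^k(x,x')-kt\right).
\]
Choose $t_R$ so that this is positive for $L\le k<2L$ and $t\le t_R$, and so that $t_R\sum_{k<L}kR^{2k}\le1/2$. Then $K^k$ has a positive kernel for every $k\ge L$, and $\sum_{k=0}^{L-1}K^k[1]\ge1/2$.

By Fact \ref{f.pf}, the norm of $K^L$ is a simple eigenvalue with a positive eigenfunction $\phi$. Thus $\phi$ is an eigenfunction of $K$, with eigenvalue $\pm\|F\|$. The sign is plus because $K^{L+1}$ also has a positive kernel. The imaginary part of \eqref{eq.signed} reads
\[
 (1-K)[\im u]=\im\omega\,.
\]
Pairing with $\phi$ gives $(1-\|F\|)\av{q\phi\im u}=\av{q\phi}\im\omega>0$, so $\|F\|\ne1$. Finally, $\im u=(\im\omega)\sum_{k\ge0}K^k[1]\ge\frac12\im\omega$.
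\end{proof}

\begin{prop}\label{p1}
If {\rm(c)} holds, then $\tau(\nu_f)>0$.
\end{prop}

\begin{proof}
The analytic implicit function theorem in $L^\infty$ applies to \eqref{eq.signed} wherever $1-m^2S_t$ is invertible. Since $S_t$ maps $L^2$ to $L^\infty$, invertibility on $L^2$ is enough. It holds when $\|F\|<1$, because $m^2S_t$ is similar to $(m/|m|)^2F$. By Lemma \ref{l1}, it also holds at the solution $m=\iota v_0$ for $t=\omega=0$. Hence there are $r\in(0,1)$ and a bounded analytic family $\hat m(t,\omega)$ of solutions for $|t|,|\omega|\le r$, with $\im\hat m>0$. By uniqueness in Fact \ref{f.qve}, $\hat m(0,\omega)=m(\omega)$ when $\omega\in\bbc^+$. Put
\[
 R:=\max\left(2/r,\ \sup\|\hat m\|_2\right),\qquad t_*:=\min(r,t_R)\,.
\]

Fix $\omega\in\bbc^+$. Let $(m_t:0\le t<t_1)$ be the maximal continuous path of solutions of \eqref{eq.signed} which starts at $m(\omega)$ and along which $\|F\|<1$. It exists and is unique by Fact \ref{f.qve} and the implicit function theorem. For $t\le t_*$ it satisfies $\|m_t\|_2\le R$. This follows from \eqref{eq.l2} if $|\omega|\ge r$, and otherwise from local uniqueness, which gives $m_t=\hat m(t,\omega)$. So Lemma \ref{l2} yields $\im m_t>0$ and $|m_t|\le2/\im\omega$ for these $t$.

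Suppose that $t_1\le t_*$. Since $S$ is compact, $1/m_t$ converges in $L^2$ along some sequence $t\uparrow t_1$. Then $m_t$ converges in $L^2$, and by \eqref{eq.signed} in $L^\infty$. The limit is a solution with $\|F\|\le1$ and $\|m\|_2\le R$. By Lemma \ref{l2} it has $\|F\|<1$, so the path extends beyond $t_1$. This contradiction shows that $t_1>t_*$.

Now let $t=t_*$ and $\cG(\omega):=\av{m_t(\omega)}$. Applying the implicit function theorem along the path shows that $\cG$ is analytic. It maps $\bbc^+$ to itself, and $|1+\omega\cG(\omega)|\le4/(\im\omega)^2$ by \eqref{eq.signed}. By Fact \ref{f.st}, $\cG=\cG_\eta$ for a probability measure $\eta$.

Let $\nu:=\eta\boxplus\mu_s(t)$, $z\in\bbc^+$ and $\omega:=z+t\cG_\nu(z)$. Fact \ref{f.biane} gives $\av{m_t(\omega)}=\cG_\nu(z)$, and so \eqref{eq.signed} becomes \eqref{eq.qve}. By uniqueness, $m_t(\omega)=m(z)$. Hence $\nu=\nu_f$.
\end{proof}

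The converse rests on the next result. Its proof continues $v(y)$ to a half disc bordering the negative axis. Large values of $v_0$ would create poles close to that axis, and the analyticity of the single function $\av v$ excludes them.

\begin{prop}\label{p2}
If {\rm(b)} holds, then $S$ has a bounded scaling.
\end{prop}

\begin{proof}
By Fact \ref{f.st}, $g$ extends analytically to a disc around $0$. The extension is real on the real diameter. For $y>0$ we have $\|vSv\|<1$, and differentiating \eqref{eq.v} gives
\[
 -g'(y)=\av{v\,(1+vSv)^{-1}[v]}\ge\tfrac12\|v\|_2^2\,.
\]
So $v_n:=v(y_n)$ converges weakly and almost everywhere to a scaling $v_0$, for some $y_n\downarrow0$. Put $u_0:=1/v_0$ and $q_0:=v_0^2$. We must show that $\essinf u_0>0$.

\emph{Step 1: an invertible linearization.} Let $N$ be the real null space of $1+P$, which has finite dimension. By \eqref{eq.form}, it consists of the $\sigma\in L^2$ with $\sigma(x)=-\sigma(x')$ almost everywhere on $\{S>0\}$. Symmetric truncation preserves this property. So the bounded elements form a dense subspace of $N$, and hence all of $N$.

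For $\sigma\in N$ and $w\in L^1$, antisymmetry gives $\av{\sigma wS[w]}=0$. Taking $w=v_0$ shows $\av\sigma=0$. Taking $w=v(y)$ then shows $\av{\sigma v(y)}=0$, and in the limit $\av{\sigma v_0}=0$. Let $(\sigma_j)$ be a basis of $N$, and
\[
 T(x,x'):=S(x,x')+\sum_j\sigma_j(x)\sigma_j(x')\,.
\]
The pairs $(0,v_0)$ and $(y,v(y))$, $\re y>0$, all solve
\begin{equation}\label{eq.T}
 1/v=y+T[v]\,.
\end{equation}
A real null vector $\phi$ of $1+v_0Tv_0$ lies in $N$ and is orthogonal to $v_0N$. Thus $\av{v_0\phi^2}=0$, and $\phi=0$. By the Fredholm alternative, $1+v_0Tv_0$ is invertible on $L^2$. Therefore $1+Tq_0$ is invertible on $L^\infty$, with inverse $1-Tv_0(1+v_0Tv_0)^{-1}v_0$.

Since $T$ is a bounded kernel, the function
\[
 \phi_q:=(1+Tq)^{-1}[1]\in L^\infty
\]
is defined and depends continuously on $q$ in an $L^1$-neighbourhood $\mathcal U$ of $q_0$. Write $\phi_0:=\phi_{q_0}$, and shrink $\mathcal U$ so that $\|\phi_q-\phi_0\|_\infty\le1/8$ on it. If $(y,v)$ and $(\tilde y,\tilde v)$ solve \eqref{eq.T} and $v\tilde v\in\mathcal U$, then subtracting the equations gives
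\begin{equation}\label{eq.two}
 1/v-1/\tilde v=(y-\tilde y)\,\phi_{v\tilde v}\,.
\end{equation}
Fix $\eps>0$ such that $v\tilde v\in\mathcal U$ whenever $v$ and $\tilde v$ are within $\eps$ of $v_0$ in $L^2$.

\emph{Step 2: the set where $v_0$ is large.} By Scheff\'e's lemma, $v_nv_0\to q_0$ in $L^1$. So \eqref{eq.two} gives $(v_n-v_0)/y_n\to-q_0\phi_0$ in $L^1$. It follows that $\av{\sigma_jq_0\phi_0}=0$, and hence
\[
 g'(0)=-\av{q_0\phi_0}\,,\qquad\phi_0=1-S[q_0\phi_0]\,.
\]
On $A:=\{u_0<\alpha\}$ we have $S[1]\le\av{v_0}S[v_0]\le\alpha\av{v_0}$. As $0\le S\le1$ and $q_0\phi_0\in L^1$, the supremum of $|S[q_0\phi_0]|$ over $A$ tends to $0$ with $\alpha$. Fix $\alpha>0$ so small that
\begin{equation}\label{eq.A}
 \int_Aq_0\le\frac{\eps^2}{64}\,,\qquad|\phi_0-1|\le\frac18\ \text{ and }\ |\phi_q-1|\le\frac14\ \text{ on $A$, for all }q\in\mathcal U\,.
\end{equation}
For large $n$, \eqref{eq.two} gives $v_n\le v_0$ on $A$ and $v_n\le2/\alpha$ off $A$. Hence $v_n\to v_0$ in $L^2$.

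\emph{Step 3: continuation.} Let $U:=\{y\in\bbc^+:|y|<r\}$. Call a solution $(y,v)$ of \eqref{eq.T} \emph{good} if $y\in U$, $\|v-v_0\|_2<\eps$ and $\av v=g(y)$. We claim that, if $r\in(0,\alpha)$ is small enough, every good solution satisfies
\begin{equation}\label{eq.boot}
 \|v-v_0\|_2\le\eps/2\,,\qquad|v|\le2/\alpha+2/\im y\,.
\end{equation}
Off $A$, comparison with $(0,v_0)$ in \eqref{eq.two} gives $|v|\le2/\alpha$ and $v-v_0=O(r)$ uniformly. Comparison with $(\bar y,\bar v)$ gives, with $q:=|v|^2$,
\begin{equation}\label{eq.im}
 \im(1/v)=\phi_q\im y\,,\qquad\im g(y)=-\av{q\phi_q}\im y\,.
\end{equation}
The first identity bounds $|v|$ on $A$ as claimed. Since $\im g(y)/\im y=g'(0)+O(r)$, the second one and the symmetry of $T$ give
\[
 \av{(q-q_0)\phi_q\phi_0}=\av{q\phi_q}-\av{q_0\phi_0}=O(r)\,.
\]
The complement of $A$ contributes $O(r)$ to the left hand side, and $1/2\le\phi_q\phi_0\le3/2$ on $A$. Therefore $\int_Aq\le3\int_Aq_0+O(r)$, and
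\[
 \|v-v_0\|_2^2\le8\int_Aq_0+O(r)\le\eps^2/8+O(r)\,.
\]
This proves \eqref{eq.boot}. Fix such an $r$.

Let $U'$ be the interior of the set of $y\in U$ which have a good solution. It is non-empty, as it contains the points of $U$ near $y_n$ for large $n$. Suppose that a sequence in $U'$ converges to $y\in U$. By \eqref{eq.two} and \eqref{eq.boot}, the corresponding solutions converge in $L^\infty$ to a good solution $(y,v)$. Since $1+Tv^2$ is invertible, $v$ extends to an analytic family of solutions of \eqref{eq.T} on a disc around $y$, staying within $\eps$ of $v_0$. By \eqref{eq.two}, this family agrees with the good solutions where the disc meets $U'$. Its average thus equals $g$ on an open set, and so on the whole disc. Hence $y\in U'$. We conclude that $U'=U$.

\emph{Step 4: conclusion.} Let $J\ge1$ and $b:=r/(2J)$. For $0\le j\le J$, let $1/u^{(j)}$ be the good solution at $y=(\iota-j)b$. On $A':=\{u_0<r/4\}\subset A$, \eqref{eq.two}, \eqref{eq.A} and \eqref{eq.im} give
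\[
 |\re u^{(0)}-u_0|\le\frac b4\,,\qquad\frac{3b}4\le\re\big(u^{(j)}-u^{(j+1)}\big)\le\frac{5b}4\,,\qquad|\im u^{(j)}|\le\frac{5b}4\,.
\]
In particular, $\re u^{(0)}\ge-b/4$ and $\re u^{(J)}\le0$. At almost every point of $A'$, the first $j$ with $\re u^{(j)}\le0$ therefore has $|u^{(j)}|\le2b$. Hence
\[
 \frac{|A'|J^2}{r^2}=\frac{|A'|}{4b^2}\le\sum_{j=0}^J\|1/u^{(j)}\|_2^2\le(J+1)(\|v_0\|_2+\eps)^2\,.
\]
Letting $J\to\infty$ shows that $|A'|=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Proposition \ref{p1} is (c)$\Rightarrow$(a). Under (a), $\nu_f$ has a continuous density, whose value at $0$ is $g(0+)/\pi$. By \eqref{eq.v}, $g(y)\ge1/(y+g(y))$ for $y>0$, so this value is positive. Fact \ref{f.biane} gives (b). For primitive $S$, Proposition \ref{p2} and Lemma \ref{l1} give (b)$\Rightarrow$(c). Note also that (b), and hence (c), implies
\begin{equation}\label{eq.rows}
 d:=\essinf S[1]\ge\|v_0\|_\infty^{-2}>0\,.
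\end{equation}

Let $f$ be continuous and assume (b). If $A,B$ violated primitivity, then $\{S[\one_B]=0\}$ and $\{S[\one_{B^c}]=0\}$ would be non-empty closed sets covering $I$. They are disjoint by \eqref{eq.rows}, which is impossible as $I$ is connected. So $S$ is primitive and (c) holds.

It remains to check the two reformulations of (c). Let $f$ be continuous, and let $S$ vanish on a rectangle as in the statement, with $|A|\le|B|$. If $|B|=1$, then \eqref{eq.rows} fails. If $|B|<1$, then shrinking $A$ to measure $1-|B|$ contradicts (c). Conversely, if (c) fails, there are sets with $|A_n|+|B_n|=1$ such that the average of $S$ over $A_n\times B_n$ tends to $0$. Along a subsequence, $|A_n|\to a$ and the uniform distributions on $A_n$ and $B_n$ converge weakly. The supports of the limits are non-empty and have measures at least $a$ and $1-a$. By continuity, $S$ vanishes on their product.

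Finally, let $S>0$ almost everywhere and $d>0$. Take $|A|\le|B|$ with $|A|+|B|=1$. If $|A|\le d/2$, then $\iint_{A\times B}S\ge|A|(d-|B^c|)\ge d|A|/2$. Otherwise $A\times B$ has measure at least $d/4$, and the integrals of $S$ over such sets are bounded away from zero. So (c) holds.
\end{proof}

The construction behind Theorem \ref{t3} is the following. It is essential that $D$ does not depend on $p$.

\begin{lemma}\label{l3}
Given $M,t,\gamma>0$, there is $D>0$ with the following property. Let $0\le S\le M$ be a symmetric kernel, and let $B,B'$ be disjoint sets of the same measure $p>0$. If the average $\bar s$ of $S$ over $B\times B'$ is at most $t-\gamma$, then the law associated with the kernel
\[
 S+\frac Dp\left(\one_{B\times B}+4\,\one_{B'\times B'}\right)
\]
has no semicircle component of variance $t$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $M,t,\gamma$. Put $\eps:=1/D$ and $S_0[w]:=\av w_B\one_B+4\av w_{B'}\one_{B'}$, where $\av w_B$ is the average over $B$. After rescaling, we must show that the law $\nu$ associated with $S_0+\eps S$ is not of the form $\eta\boxplus\mu_s(\eps t)$ when $\eps$ is small.

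Define
\[
 T_1[w]:=(S-t)[w\one_{I\setminus B'}]\,,\qquad T_2[w]:=p^{-1}(S-t)[w\one_{B'}]\,,
\]
where $S-t$ is the kernel $S(x,x')-t$. On $L^\infty$, the norms of $S_0,T_1,T_2$ are bounded uniformly in $p$. Treating $\xi,\eps,\kappa$ as independent complex parameters, consider the system
\begin{equation}\label{eq.sys}
 -1/m=\omega+(S_0+\eps T_1+\kappa T_2)[m]\,,\qquad\av m_B=\xi\,,
\end{equation}
in the unknowns $(\omega,m)\in\bbc\times L^\infty$. For $\kappa=\eps p$, its kernel is $S_0+\eps(S-t)$.

At $(\xi,\eps,\kappa)=(-1,0,0)$, a solution is $\omega=2$, with $m=-1$ on $B$, $m=\beta:=(-1+\iota\sqrt3)/4$ on $B'$, and $m=-1/2$ elsewhere. The linearized system there is
\[
 \dot m-m^2(\dot\omega+S_0[\dot m])=\psi\,,\qquad\av{\dot m}_B=\dot\xi\,.
\]
Averaging over $B$ gives $\dot\omega=-\av\psi_B$. Averaging over $B'$ determines $\av{\dot m}_{B'}$, because $4\beta^2\ne1$, and then $\dot m$ is determined. So the inverse is bounded by an absolute constant. The implicit function theorem gives a solution $\omega=\Omega(\xi,\eps,\kappa)$, $m=m(\xi,\eps,\kappa)$, analytic and bounded on a polydisc around $(-1,0,0)$. The radius and the bound do not depend on $S,B,B'$, so the same is true of the Cauchy estimates used below.

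We have
\[
 \Omega(\xi,0,0)=-\xi-1/\xi=2+(\xi+1)^2/(-\xi)\,.
\]
Hence, for small $\eps$ and $\kappa$, $\Omega$ has a unique critical point $\xi_c$ near $-1$. It is non-degenerate, and the critical value $\omega_c(\eps,\kappa)$ is analytic. If $\kappa=0$ and $\eps$ is real, the equations on $I\setminus B'$ do not involve the values of $m$ on $B'$, and have real coefficients. By local uniqueness for that subsystem, $\Omega$ commutes with conjugation of $\xi$, so $\omega_c(\eps,0)$ is real. Taking $\psi=m^2T_2[m]$ in the linearized system gives $\partial_\kappa\omega_c(0,0)=(t-\bar s)\beta$.

From now on, let $\eps>0$ be small and $\kappa=\eps p$. By the above,
\[
 \im\omega_c\ge\kappa\left(\gamma\sqrt3/4-O(\eps)\right)>0\,.
\]
Write $\Omega=\omega_c+\zeta^2$. Here $\zeta$ is a conformal coordinate on a fixed disc around $\xi=-1$, which differs by $O(\eps)$ from $(\xi+1)/\sqrt{-\xi}$. Fix a small $s_0>0$, independent of $\eps$. The arc $\{\zeta=se^{\iota\pi/4}:0\le s\le s_0\}$ starts at $\xi_c$, and $\Omega\in\bbc^+$ along it. When $\eps=\kappa=0$, $\Omega$ and the three values of $m$ lie in $\bbc^+$ at the far end of the arc. So for small $\eps$, near that end, $\im m>0$ and $z:=\Omega-\eps t\av m\in\bbc^+$. There $m$ solves \eqref{eq.qve} for the kernel $S_0+\eps S$, and so $\av m=\cG_\nu(z)$.

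Suppose that $\nu=\eta\boxplus\mu_s(\eps t)$. Fact \ref{f.biane} gives $\av m=\cG_\eta(\Omega)$ near the far end. By analytic continuation along the arc, this holds near $\xi_c$. Consequently $\dot m:=\partial_\xi m$ satisfies $\av{\dot m}=0$ at $\xi_c$.

However, at $\xi_c$,
\[
 \dot m=m^2\big(S_0+\eps(S-t)\big)[\dot m]\,,\qquad\int_B\dot m=p\,,\qquad\|\dot m\|_\infty=O(1)\,.
\]
Let $a:=\|\dot m\one_{I\setminus B}\|_\infty$, so that $\|\dot m\|_1=O(p+a)$. Off $B$,
\[
 \dot m=4m^2\av{\dot m}_{B'}\one_{B'}+O\big(\eps(p+a)\big)\,.
\]
Since $m=\beta+O(\eps)$ on $B'$ and $4\beta^2\ne1$, this gives $a=O(\eps(p+a))$. Thus $a=O(\eps p)$, and $\av{\dot m}=p(1+O(\eps))\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $a:=\essinf S_f$. Let $\mathcal K$ be the set of symmetric integrable kernels $S\ge S_f$, which is complete in the $L^1$ metric. For $t>a$, let $\mathcal K_t$ consist of those whose law has a semicircle component of variance $t$.

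The set $\mathcal K_t$ is closed. By Fact \ref{f.cont}, it is enough to consider laws $\eta_n\boxplus\mu_s(t)$ converging weakly to a probability measure $\nu$. If $\eta$ is a vague limit point of $(\eta_n)$, then \eqref{eq.sub} passes to the limit. Letting $z\to\iota\infty$ in it shows that $\eta$ has mass one. Hence $\nu=\eta\boxplus\mu_s(t)$.

Next, $\mathcal K_t$ has empty interior. Bounded kernels are dense in $\mathcal K$, so take $S\in\mathcal K$ with $S\le M$. Put $\gamma:=(t-a)/2$. Choose a Lebesgue point $(x,x')$ of $S_f$ in the interior of $I^2$, with $x\ne x'$ and $S_f(x,x')<t-\gamma$. Let $B,B'$ be intervals of small measure $p$ centred at $x,x'$. Replace $S$ by $S_f$ on $B\times B'$ and $B'\times B$, and add the two blocks of Lemma \ref{l3}. The new kernel lies in $\mathcal K\setminus\mathcal K_t$. Its distance from $S$ is at most $2Mp^2+5Dp$, which tends to $0$ with $p$.

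By Baire's theorem, there are $S\in\mathcal K\setminus\bigcup_n\mathcal K_{a+1/n}$ arbitrarily close to $S_f$. For such $S$, put
\[
 \tilde f(x,y):=f(x,y)+\frac{(S-S_f)(|x|,|y|)}{8\pi^2}\,.
\]
Then $S_{\tilde f}=S$, so $\tau(\nu_{\tilde f})\le a$. The reverse inequality follows from \eqref{eq.old2}.
\end{proof}

Theorem \ref{t1} will follow from a more general statement. Let $\Pi$ be the image of $\mu_s$ under $x\mapsto x^2$. For a probability measure $\lambda$ on $[0,\infty)$, let $\Lambda(\lambda)$ be the symmetric law whose image under $x\mapsto x^2$ is $\lambda\boxtimes\Pi$. The ``if'' part below is a case of the identity $\Lambda(\lambda\boxplus\lambda')=\Lambda(\lambda)\boxplus\Lambda(\lambda')$ of \cite{bg}; we include its short proof.

\begin{prop}\label{p3}
The law $\Lambda(\lambda)$ has a semicircle component of variance $t$ if and only if $t\le\ell(\lambda)$.
\end{prop}

\begin{proof}
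For symmetric $\nu$ and $y>0$, we have $g_\nu(y)=\int y(y^2+x^2)^{-1}\nu(dx)$. We first show that $g=g_{\Lambda(\lambda)}(y)$ is the unique positive solution of
\begin{equation}\label{eq.mp}
 g=\int\frac{\lambda(dx)}{y+xg}\,,\quad\text{that is,}\quad g^2=\cG_\lambda(-y/g)\,.
\end{equation}
This is the Marchenko--Pastur equation. It is trivial if $\lambda(\{0\})=1$. Otherwise, in the notation of Fact \ref{f.s}, put $u:=\psi_{\lambda\boxtimes\Pi}(-y^{-2})=yg-1$. For large $y$ we get $\chi_\lambda(u)=-(1+u)y^{-2}=-g/y$, which is \eqref{eq.mp}. The identity extends to all $y>0$ by analyticity. Uniqueness holds because the integral is non-increasing in $g$.

Let $t\le\ell(\lambda)$. Let $\lambda_t$ be the translate of $\lambda$ by $-t$, and $\eta:=\Lambda(\lambda_t)$. By Fact \ref{f.biane}, $g=g_{\eta\boxplus\mu_s(t)}(y)$ satisfies
\[
 g=g_\eta(y+tg)=\int\frac{\lambda(dx)}{y+tg+(x-t)g}\,.
\]
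This is \eqref{eq.mp}, so $\eta\boxplus\mu_s(t)=\Lambda(\lambda)$.

Conversely, let $\Lambda(\lambda)=\eta\boxplus\mu_s(t)$. As $\eta$ is unique, it is symmetric. Putting $w=y+tg$ in \eqref{eq.mp} shows that, for large $w$,
\begin{equation}\label{eq.zeta}
 g_\eta(w)^2=\cG_\lambda(\zeta(w))\,,\qquad\zeta(w):=t-\frac w{g_\eta(w)}=t-\left(\int\frac{\eta(dx)}{w^2+x^2}\right)^{-1}.
\end{equation}
The function $\zeta$ is analytic with $\zeta'<0$, and maps $(0,\infty)$ onto $(-\infty,\zeta(0+))$. Thus $g_\eta^2\circ\zeta^{-1}$ continues $\cG_\lambda$ analytically to that half line. By Fact \ref{f.st}, $\zeta(0+)\le\ell(\lambda)$, and so \eqref{eq.zeta} holds for all $w>0$. Since $\cG_\lambda$ increases on $(-\infty,\ell(\lambda))$, the positive function $g_\eta$ is decreasing. Therefore $w/g_\eta(w)\to0$ as $w\downarrow0$, and $t=\zeta(0+)\le\ell(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
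We may assume $\mu(\{0\})<1$, the other case being trivial. Put $\lambda:=\mu\boxtimes\mu$. By Fact \ref{f.s}, $\mu\boxtimes\mu_s=\Lambda(\lambda)$, so Proposition \ref{p3} gives the first assertion. We now compute $\ell(\lambda)$.

For $s<\delta$, put
\[
 h_\mu(s):=s+\frac1{\cG_\mu(s)}=\frac1{\cG_\mu(s)}\int\frac{x\,\mu(dx)}{x-s}>0\,,\qquad H(s):=sh_\mu(s)\,.
\]
The Cauchy--Schwarz inequality gives $h_\mu'\le0$ and $h_\mu''\le0$. Hence $H(-\infty)=-\infty$, $H'>0$ at the non-positive points of $(-\infty,\delta)$, and $H$ is concave on $[0,\delta)$. Let $s_*$ be the first zero of $H'$, or $\delta$ if there is none. Then $H$ is an analytic diffeomorphism from $(-\infty,s_*)$ onto $(-\infty,H_*)$, where $H_*\ge0$ is the supremum in \eqref{eq.t1}.

For large negative $s$, put $u:=\psi_\mu(1/s)=-1-s\cG_\mu(s)$. Fact \ref{f.s} gives $\chi_\lambda(u)=(1+u)/(us^2)=1/H(s)$. In other words,
\begin{equation}\label{eq.H}
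 \cG_\lambda(H(s))=\frac{\cG_\mu(s)}{h_\mu(s)}\,,\qquad\text{and hence}\qquad h_\lambda(H(s))=h_\mu(s)^2\,.
\end{equation}
By Fact \ref{f.st}, $H_*\le\ell(\lambda)$, and so \eqref{eq.H} holds for all $s<s_*$.

Suppose that $H_*<\ell(\lambda)$. The function $\omega(\zeta):=\zeta h_\lambda(\zeta)^{-1/2}$ is analytic near $H_*$. Its derivative there is positive, as $H_*\ge0$ and $h_\lambda'\le0$. By \eqref{eq.H}, $\omega(H(s))=s$ for $s<s_*$. Hence $H'(s_*-)>0$, which forces $s_*=\delta$. But then $(h_\lambda^{1/2}\cG_\lambda)\circ\omega^{-1}$ continues $\cG_\mu$ analytically across $\delta$, contrary to Fact \ref{f.st}. This proves \eqref{eq.t1}.

If $\delta=0$, then $H_*=0$. If $\delta>0$, then $H(s)\ge s^2$ on $(0,\delta)$, so $H_*\ge\delta^2$. For $0<s<\delta$, the inequality $H(s)\le\delta^2$ is equivalent to
\[
 (\delta-s)\cG_\mu(s)\ge\frac s{\delta+s}\,.
\]
As $s\uparrow\delta$, the left hand side decreases to $\mu(\{\delta\})$ and the right hand side increases to $1/2$. The last assertion follows.
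\end{proof}

\begin{remark}\label{r1}
We have no formula for $\tau(\nu_f)$ in general, but Proposition \ref{p3} also covers the kernels $S(x,x')=a(x)+a(x')$ with bounded $a\ge0$. Let $\mu$ be the law of $a$, and $s:=-(y+\av{av})/g$. Then \eqref{eq.v} gives $g^2=\cG_\mu(s)$ and $-y/g=2s+1/\cG_\mu(s)$. By additivity of the $R$-transform, this is \eqref{eq.mp} for $\lambda=\mu\boxplus\mu$ and large $y$. So $\tau(\nu_f)=\ell(\mu\boxplus\mu)$. For $f(x,y)=2-\cos x-\cos y$, which vanishes at the origin, $\mu\boxplus\mu$ is an affine image of Kesten's law for the $4$-regular tree, and
\[
 \tau(\nu_f)=8\pi^2(2-\sqrt3)\,.
\]
\end{remark}

\begin{remark}\label{r2}
Let $S(x,x')=a(x)a(x')$, where $a(x):=1/\log(e\pi/x)$ and $a(0):=0$. This kernel is continuous and vanishes on $\{0\}\times I$, so (a), (b) and (c) all fail. Yet the density is infinitely differentiable near $0$. Indeed, $m=-1/(z+aw)$, where $w+\av{a/(z+aw)}=0$. All powers of $1/a$ are integrable, so $\av{1/(z+aw)}$ and $\av{a/(z+aw)}$ are smooth on $\{\im z\ge0,\ \im w>0\}$. The equation holds at $(z,w)=(0,\iota)$, where its $w$-derivative is $2$. By the implicit function theorem, $\av m$ is smooth up to the real axis near $0$.
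\end{remark}

\begin{remark}\label{r3}
Without continuity or primitivity, neither implication in Theorem \ref{t2} can be reversed. Let $S=\one_{A\times A}+k\one_{A^c\times A^c}$ with $|A|=1/2$. For $k=1$ the law is a semicircle, so (a) holds, while (c) fails. For $k=4$ it is a mixture of two different semicircles, so (b) holds. However (a) fails, because the density is positive and not analytic at the inner edges.
\end{remark}

\section{Appendix}\label{sec:appendix}

The known results used in Section \ref{sec:proof} are stated here. The first two are classical.

\begin{fact}\label{f.st}
\begin{enumerate}
\item[(i)] An analytic map $\cG:\bbc^+\to\bbc^+$ with $\iota y\,\cG(\iota y)\to-1$ as $y\to\infty$ equals $\cG_\eta$ for a probability measure $\eta$.
\item[(ii)] If $\nu$ has a real analytic density near $0$, then $\cG_\nu$ continues analytically from $\bbc^+$ to a disc around $0$.
\item[(iii)] Let $\lambda$ be a probability measure on $[0,\infty)$. If a real valued analytic function on $(-\infty,a)$ agrees with $\cG_\lambda$ near $-\infty$, then $a\le\ell(\lambda)$, by Stieltjes inversion.
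\end{enumerate}
\end{fact}

\begin{fact}[Jentzsch's theorem]\label{f.pf}
If a compact self-adjoint integral operator has an almost everywhere positive kernel, then its norm is a simple eigenvalue, with an almost everywhere positive eigenfunction.
\end{fact}

\begin{fact}[\citet{biane}]\label{f.biane}
For a probability measure $\eta$ and $t>0$, $\nu=\eta\boxplus\mu_s(t)$ is the unique probability measure with
\begin{equation}\label{eq.sub}
 \cG_\nu(z)=\cG_\eta\big(z+t\cG_\nu(z)\big)\,,\quad z\in\bbc^+.
\end{equation}
It has a continuous density, analytic wherever it is positive. By \eqref{eq.sub} and the identity theorem, $\nu$ and $t$ determine $\eta$.
\end{fact}

\begin{fact}[\citet{bv}; \citet{apa}]\label{f.s}
Let $\lambda,\mu$ be probability measures on $[0,\infty)$, neither concentrated at $0$. The function $\psi_\lambda(w):=\int wx(1-wx)^{-1}\lambda(dx)$ maps $(-\infty,0)$ bijectively onto $(\lambda(\{0\})-1,0)$. Its inverse $\chi_\lambda$ satisfies, for small $u<0$,
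\[
 \chi_{\lambda\boxtimes\mu}(u)=\frac{1+u}u\,\chi_\lambda(u)\chi_\mu(u)\,,\qquad\chi_\Pi(u)=\frac u{(1+u)^2}\,.
\]
Moreover, $\mu\boxtimes\mu_s$ is symmetric, and its image under $x\mapsto x^2$ is $\mu\boxtimes\mu\boxtimes\Pi$.
\end{fact}

\begin{fact}[Theorem 2.1 of \cite{aek}; Theorems 2.4 and 2.5 of \cite{chs}]\label{f.qve}
For a bounded symmetric kernel $S\ge0$ and $z\in\bbc^+$, equation \eqref{eq.qve} has a unique bounded solution $m(z)$ with positive imaginary part. It is analytic in $z$, purely imaginary on the imaginary axis, and satisfies $\big\||m|S|m|\big\|<1$. If $S=S_f$ for a bounded spectral density $f$, then $\cG_{\nu_f}(z)=\av{m(z)}$.
\end{fact}

The norm bound is the Schur test with the test function $\im m/|m|$. In \cite{chs} the kernel is $4\pi^2[f(x,-y)+f(-y,x)]$, with respect to the uniform distribution on $[-\pi,\pi]$. By uniqueness the solution is even in $x$, and folding onto $I$ gives $S_f$.

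\begin{fact}[\cite{chs}, quoted as Fact 3.3 in \cite{ch}; Lemma 2.1 of \cite{ch}]\label{f.cont}
If spectral densities $f_n$ converge to $f$ in $L^1$, then $\nu_{f_n}\to\nu_f$ weakly. For every spectral density $f$ and $\alpha>0$, $\nu_{f+\alpha}=\nu_f\boxplus\mu_s(8\pi^2\alpha)$.
\end{fact}

By truncation, the last two facts show that $\nu_f$ depends only on $S_f$ for every spectral density $f$. Every symmetric integrable kernel $S\ge0$ equals $S_f$ for $f(x,y)=S(|x|,|y|)/(8\pi^2)$, and the law associated with $S$ means this $\nu_f$. Applying Fact \ref{f.cont} to such $f$ gives \eqref{eq.old2}.

\end{document}
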